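\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,proof}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defi}{Definition}

\newcommand{\ISCI}{\mathsf{ISCI}}
\newcommand{\SCI}{\mathsf{SCI}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\CPC}{\mathsf{CPC}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\SC}{\mathsf{SC_{ISCI}}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\WP}{\mathsf{WP}}

\title{Complexity of Intuitionistic Sentential Logic with Identity\\ and Its Extensions by Algebraic Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intuitionistic non-Fregean logic $\ISCI$ is known to be decidable. We show that it is PSPACE-complete, even for formulas without variables. The upper bound, deterministic space $O(n\log n)$, comes from a cut-free sequent calculus with the ordinary subformula property, whose identity axiom is checked by congruence closure. We then turn to extensions. Adding identity to any intermediate logic $L$ preserves its complexity up to polynomial-time reductions. If we also add a set $T$ of laws, each identifying two identity-free formulas equivalent in $L$, then the resulting logic is decidable exactly when both $L$ and the uniform word problem of $T$, restricted to classically satisfiable presentations, are decidable. In particular, $\ISCI$ is undecidable with the associative law for conjunction, EXPSPACE-complete with the associative and commutative laws, and PSPACE-complete with all the laws of Heyting algebras.
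\end{abstract}

\section{Introduction}

In a non-Fregean logic two sentences may have the same truth value and still describe different situations. Suszko expressed sameness of situations by a connective, $\equiv$, and obtained the \textit{Sentential Calculus with Identity} ($\SCI$) by adding it to classical logic \cite{BS,Suszko}. Two choices are involved in this construction. One is the underlying logic: the intuitionistic base gives $\ISCI$. The other is the stock of laws that situations obey. Neither $\SCI$ nor $\ISCI$ identifies even $p\wedge q$ with $q\wedge p$, whereas Suszko's theory $\mathsf{WB}$ makes situations a Boolean algebra.

Tomczyk and Leszczy\'nska-Jasion \cite{TL} address the decidability of $\ISCI$, in the language $\bot,\supset,\equiv$, by a proof search over a set of \textit{extended subformulas}. This set is in general exponentially large, and they leave complexity for future work. We strengthen their decidability theorem in three ways, in the language with $\wedge$ and $\vee$ as well.
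\begin{enumerate}
\item $\ISCI$ has a complete cut-free calculus whose proofs contain only subformulas of the end-sequent. It is decidable in space $O(n\log n)$, and it is PSPACE-complete even without variables (Theorems \ref{complete} and \ref{pspace}).
\item Every intermediate logic $L$ is polynomial-time equivalent to its extension with identity (Theorem \ref{transfer}).
\item Let $T$ be any set of laws identifying identity-free formulas that are equivalent in $L$. The extension of $L$ with identity and $T$ is decidable if and only if $L$ is decidable and so is the uniform word problem of $T$ for classically satisfiable presentations. Over the intuitionistic base, it is PSPACE-complete if and only if that word problem is in PSPACE (Theorem \ref{classification}).
\end{enumerate}

\section{Intuitionistic Sentential Calculus with Identity and its extensions}

$\ISCI$ goes back to \L ukowski \cite{Luk}. Chlebowski and Leszczy\'nska-Jasion \cite{CL} gave it a Kripke semantics and a sequent calculus, both revised in \cite{TL}. Galmiche, Gawek and M\'ery \cite{GGM} proved decidability by means of Beth semantics and a labelled calculus, and this approach has since been implemented \cite{GHM}. We know of no earlier determination of the complexity of $\ISCI$. Classical $\SCI$ is decidable \cite{BS}, and Goli\'nska-Pilarek, Huuskonen and Zawidzki \cite{GHZ} gave an NP procedure for its satisfiability problem.

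PSPACE bounds are also known for fragments of first-order intuitionistic logic with equality \cite{DV}. There, however, terms have no truth values. In $\ISCI$ every derived equation yields an equivalence, and that equivalence may make a further equation true. Lemma \ref{star} below is our means of controlling this interaction.

\subsection{Language and axioms}

Formulas are given by the grammar
\[
\phi ::= p \mid \bot \mid \phi\wedge\phi \mid \phi\vee\phi \mid \phi\supset\phi \mid \phi\equiv\phi ,
\]
and $\otimes$ ranges over the four binary connectives. We abbreviate $\bot\supset\bot$ to $\top$, and $(\phi\supset\psi)\wedge(\psi\supset\phi)$ to $\phi\leftrightarrow\psi$. The empty conjunction is $\top$ and the empty disjunction is $\bot$. A formula is \textit{pure} if $\equiv$ does not occur in it. An \textit{equation} is a formula $\phi\equiv\psi$, and $\phi,\psi$ are its \textit{sides}. We use $d,e$ for equations and $D,E,F$ for finite sets of equations. $\Eq(\Gamma)$ is the set of equations that belong to $\Gamma$.

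An \textit{intermediate logic} is a set $L$ of pure formulas that is closed under substitution and \textit{modus ponens}, contains intuitionistic logic $\IPC$, and is contained in classical logic $\CPC$.

\begin{defi}[the logics {$L[T]$}]
A set $T$ of equations with pure sides is {\em compatible} with an intermediate logic $L$ if $\phi\leftrightarrow\psi\in L$ for each $\phi\equiv\psi\in T$. For such $T$, the axioms of $L[T]$ are all substitution instances, in the full language, of the members of $L\cup T$, together with
\begin{itemize}
\item[$(\equiv_1)$] $\phi\equiv\phi$,
\item[$(\equiv_2)$] $(\phi\equiv\psi)\supset(\phi\supset\psi)$,
\item[$(\equiv_4)$] $((\phi\equiv\chi)\wedge(\psi\equiv\delta))\supset((\phi\otimes\psi)\equiv(\chi\otimes\delta))$.
\end{itemize}
Derivability from hypotheses, $\vdash_{L[T]}$, is generated by these axioms and \textit{modus ponens}.
\end{defi}

The axioms are numbered as in \cite{TL}. We write $\ISCI[T]$ for $\IPC[T]$. Thus $\ISCI$ is $\IPC[\emptyset]$ and, up to the choice of primitive connectives, $\SCI$ is $\CPC[\emptyset]$. The relation $\vdash_{L[T]}$ is invariant under substitution and has the deduction theorem. From $(\equiv_4)$ and $(\equiv_2)$ we get
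\begin{equation}\label{euclid}
\phi\equiv\chi,\ \psi\equiv\delta,\ \phi\equiv\psi\ \vdash_{L[T]}\ \chi\equiv\delta .
\end{equation}
A reflexive relation closed under this rule is symmetric (take $\psi=\delta=\phi$) and transitive (take $\chi=\phi$). In particular, $\phi\equiv\psi$ yields $\phi\leftrightarrow\psi$.

It follows that compatibility involves no real loss of generality. An arbitrary $T$ with pure sides yields the corresponding equivalences, so these may be added to $L$ beforehand, and the result is either an intermediate logic or inconsistent. Whenever we write $L[T]$, compatibility is assumed.

\begin{defi}[algebraic consequence]
Regard the formulas as an absolutely free algebra whose operations are all the connectives, $\equiv$ included. We write $E\models_T\phi\equiv\psi$ if $\phi$ and $\psi$ are related by the least congruence that relates the sides of each member of $E$ and of each substitution instance of a member of $T$.
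\end{defi}

The relation $\models_T$ is reflexive, monotone and closed under cut. By $(\equiv_1)$, $(\equiv_4)$ and (\ref{euclid}), the equations derivable from $E$ in $L[T]$ form a congruence. Hence:

\begin{fact}\label{alg}
If $E\models_T e$, then $E\vdash_{L[T]}e$.
\end{fact}

Let $\Sigma$ be a nonempty set closed under subformulas. An equivalence relation $\sim$ on $\Sigma$ is a \textit{local congruence} if $\phi\sim\chi$ and $\psi\sim\delta$ imply $\phi\otimes\psi\sim\chi\otimes\delta$ whenever both compounds are in $\Sigma$. The next fact is the standard basis of congruence closure algorithms \cite{Shostak,NO80}.

\begin{fact}\label{local}
Let the sides of $e$ and of the members of $E$ be in $\Sigma$. Then $E\models_\emptyset e$ iff the sides of $e$ are related by the least local congruence $\sim$ that relates the sides of each member of $E$.
\end{fact}
\begin{proof}
A congruence restricts to a local congruence, which gives the implication from right to left. For the converse, put $[\phi]\otimes[\psi]=[\phi\otimes\psi]$ on $\Sigma/{\sim}$ whenever $\phi\otimes\psi\in\Sigma$. This is unambiguous. Interpret $\bot$ by $[\bot]$ if $\bot\in\Sigma$, and choose the remaining values arbitrarily. A homomorphism $h$ with $h(p)=[p]$ for $p\in\Sigma$ satisfies $h(\phi)=[\phi]$ on $\Sigma$. Its kernel is a congruence that agrees with $\sim$ on $\Sigma$.
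\end{proof}

\subsection{Kripke semantics}

\begin{defi}[$T$-model]
A {\em $T$-model} is a triple $\langle W,\leq,\Vdash\rangle$, where $\leq$ is a preorder on a nonempty set $W$ and $\Vdash$ is a relation between worlds and formulas such that:
\begin{enumerate}
\item $\Vdash$ obeys the usual intuitionistic clauses for $\bot,\wedge,\vee,\supset$;
\item if $w\Vdash\phi$ and $w\leq w'$, then $w'\Vdash\phi$;
\item each world forces all instances of $(\equiv_1)$, $(\equiv_2)$, $(\equiv_4)$ and of the members of $T$.
\end{enumerate}
\end{defi}

Restricting a $T$-model to the language $\bot,\supset,\equiv$ gives an $\ISCI$ model in the sense of \cite{TL}. By induction on derivations, if $\Gamma\vdash_{\ISCI[T]}\gamma$, then each world of a $T$-model that forces $\Gamma$ also forces $\gamma$.

\subsection{Eliminating identity}

Fix $T$, a finite set $D$ of equations, and a variable $r_d$ for each $d\in D$. For $E\subseteq D$ let $r_E=\bigwedge_{d\in E}r_d$. For an \textit{arbitrary} equation $e$ put
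\[
\langle e\rangle=\bigvee\{r_E : E\subseteq D,\ E\models_T e\}.
\]
To each formula $\phi$ we assign a pure formula $\phi^*$. The map fixes variables and $\bot$, commutes with $\wedge,\vee,\supset$, and satisfies
\[
(\phi\equiv\psi)^*=\langle\phi\equiv\psi\rangle\wedge(\phi^*\leftrightarrow\psi^*).
\]
Conjoining a derivability condition with a truth condition is an old device, familiar from Kleene's slash \cite{Kleene} and from the reading of necessity as `provable and true' \cite{Boolos}. Here it lets finitely many equations determine an interpretation of all the others.

\begin{lemma}\label{star}
If $\vdash_{L[T]}\phi$, then $\phi^*\in L$.
\end{lemma}
\begin{proof}
We first observe that, for $k\geq 0$,
\begin{equation}\label{dagger}
\text{if } e_1,\dots,e_k\models_T e,\quad\text{then}\quad (\langle e_1\rangle\wedge\dots\wedge\langle e_k\rangle)\supset\langle e\rangle\ \in\ \IPC .
\end{equation}
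Indeed, by distributivity the antecedent is equivalent to a disjunction of formulas $r_{E_1\cup\dots\cup E_k}$ with $E_i\subseteq D$ and $E_i\models_T e_i$. Each of them is a disjunct of $\langle e\rangle$, since $E_1\cup\dots\cup E_k\models_T e$.

The translation respects \textit{modus ponens}, so it suffices to check the axioms. An instance of a member of $L$ is translated into a pure instance of the same formula. The case of $(\equiv_1)$ follows from (\ref{dagger}) with $k=0$, and that of $(\equiv_2)$ is immediate.

Consider $\sigma\phi\equiv\sigma\psi$, where $\phi\equiv\psi\in T$ and $\sigma$ is a substitution. The first conjunct of its translation is in $\IPC$ by (\ref{dagger}). As $\phi$ and $\psi$ are pure, the second results from $\phi\leftrightarrow\psi\in L$ by the substitution $p\mapsto(\sigma p)^*$.

For $(\equiv_4)$ we reason in $\IPC$ from $(\phi\equiv\chi)^*$ and $(\psi\equiv\delta)^*$, that is, from
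\[
\langle\phi\equiv\chi\rangle,\qquad\langle\psi\equiv\delta\rangle,\qquad\phi^*\leftrightarrow\chi^*,\qquad\psi^*\leftrightarrow\delta^* .
\]
By (\ref{dagger}) we obtain $\langle(\phi\otimes\psi)\equiv(\chi\otimes\delta)\rangle$. It remains to derive $(\phi\otimes\psi)^*\leftrightarrow(\chi\otimes\delta)^*$. If $\otimes$ is not $\equiv$, this is replacement of equivalents. If it is $\equiv$, we compare the two conjuncts separately. Replacement shows that $\phi^*\leftrightarrow\psi^*$ is equivalent to $\chi^*\leftrightarrow\delta^*$. In the presence of $\phi\equiv\chi$ and $\psi\equiv\delta$, each of the equations $\phi\equiv\psi$ and $\chi\equiv\delta$ is an algebraic consequence of the other. So two uses of (\ref{dagger}) give $\langle\phi\equiv\psi\rangle\leftrightarrow\langle\chi\equiv\delta\rangle$.
\end{proof}

Since $\phi^*=\phi$ for pure $\phi$, we have:

\begin{coro}\label{conservative}
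The pure theorems of $L[T]$ are exactly the members of $L$.
\end{coro}

\section{Sequent Calculus}

In this section and the next, $T$ is compatible with $\IPC$. A \textit{sequent} $\Gamma\Rightarrow\gamma$ consists of a finite set $\Gamma$ of formulas and a formula $\gamma$. It \textit{holds} in a model if every world forcing $\Gamma$ forces $\gamma$. The calculus $\G_T$ is given in Table \ref{rules}.

\begin{table}[ht]
\caption{Rules of $\G_T$}\label{rules}
\centering
\begin{tabular}{cc}
\hline\noalign{\medskip}
$\phi,\Gamma\Rightarrow\phi\qquad\bot,\Gamma\Rightarrow\gamma$ &
$(Id)\quad\Gamma\Rightarrow e$, \ provided $\Eq(\Gamma)\models_T e$\\[4mm]
$\infer[L_\wedge\ (\phi\wedge\psi\in\Gamma)]{\Gamma\Rightarrow\gamma}{\phi,\psi,\Gamma\Rightarrow\gamma}$ &
$\infer[R_\wedge]{\Gamma\Rightarrow\phi\wedge\psi}{\Gamma\Rightarrow\phi & \Gamma\Rightarrow\psi}$\\[4mm]
$\infer[L_\vee\ (\phi\vee\psi\in\Gamma)]{\Gamma\Rightarrow\gamma}{\phi,\Gamma\Rightarrow\gamma & \psi,\Gamma\Rightarrow\gamma}$ &
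$\infer[R^i_\vee\ (i=1,2)]{\Gamma\Rightarrow\phi_1\vee\phi_2}{\Gamma\Rightarrow\phi_i}$\\[4mm]
$\infer[L_\supset\ (\phi\supset\psi\in\Gamma)]{\Gamma\Rightarrow\gamma}{\Gamma\Rightarrow\phi & \psi,\Gamma\Rightarrow\gamma}$ &
$\infer[R_\supset]{\Gamma\Rightarrow\phi\supset\psi}{\phi,\Gamma\Rightarrow\psi}$\\[4mm]
$\infer[L^{\rightarrow}_\equiv\ (\phi\equiv\psi\in\Gamma)]{\Gamma\Rightarrow\gamma}{\Gamma\Rightarrow\phi & \psi,\Gamma\Rightarrow\gamma}$ &
$\infer[L^{\leftarrow}_\equiv\ (\phi\equiv\psi\in\Gamma)]{\Gamma\Rightarrow\gamma}{\Gamma\Rightarrow\psi & \phi,\Gamma\Rightarrow\gamma}$\\
\noalign{\medskip}\hline
\end{tabular}
\end{table}

The calculus $\SC$ of \cite{TL} has the same first two axioms and the same rules for $\supset$. Its three rules for identity each have one premise. Read upwards, they enlarge the antecedent as follows:
\begin{itemize}
\item $L^1_\equiv$ adds $\phi\equiv\phi$;
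\item $L^2_\equiv$ adds $\phi\supset\psi$ and $\psi\supset\phi$, given $\phi\equiv\psi$;
\item $L^3_\equiv$ adds $(\phi\otimes\psi)\equiv(\chi\otimes\delta)$, given $\phi\equiv\chi$ and $\psi\equiv\delta$.
\end{itemize}
In $\G_T$, by contrast, algebraic reasoning is confined to the leaves, and its results are never added to the antecedent. For example, $(p\equiv q)\equiv r,\ r\Rightarrow q\equiv p$ is proved by one application of $L^\leftarrow_\equiv$, whose right premise is an instance of $(Id)$. Inspection of the table gives:

\begin{fact}[subformula property]\label{subf}
Each formula in a proof in $\G_T$ is a subformula of a formula of the end-sequent. The antecedent of a premise always includes that of the conclusion.
\end{fact}

\subsection*{Correctness of $\G_T$}

Read $\Gamma\Rightarrow\gamma$ as the claim $\Gamma\vdash_{\ISCI[T]}\gamma$. The first two axioms are then true, and $(Id)$ is true by Fact \ref{alg}. The rules for $\wedge,\vee,\supset$ preserve truth by intuitionistic logic and the deduction theorem. The two rules for identity preserve it because $\phi\equiv\psi$ yields $\phi\leftrightarrow\psi$. Therefore:

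\begin{fact}\label{sound}
If $\Gamma\Rightarrow\gamma$ is provable in $\G_T$, then $\Gamma\vdash_{\ISCI[T]}\gamma$.
\end{fact}

\section{Completeness, procedure, complexity}

Fix an input sequent of length $n$. Let $\Sigma$ be the set of subformulas of its formulas, and let $m=|\Sigma|\leq n$.

\subsection{Proof search}

The side condition of $(Id)$ need not be decided exactly, and we shall use this freedom in Section \ref{extensions}.

\begin{defi}[test]
A {\em test for $L[T]$} is an algorithm, possibly with an oracle, that halts on every pair $(E,e)$, accepts if $E\models_T e$, and accepts only if $E\vdash_{L[T]}e$.
\end{defi}

Given a test for $\ISCI[T]$, we define a procedure $\mathsf{Prove}(\Gamma,A,\delta)$ for $\Gamma,A\subseteq\Sigma$ and $\delta\in\Sigma$. The set $A$ holds formulas already known to follow from $\Gamma$. The procedure sets $B:=A$ and makes repeated passes through the formulas $\gamma\in\Sigma\setminus B$. It adds $\gamma$ to $B$ in either of two cases:
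\begin{enumerate}
\item[(P1)] $\gamma\in\Gamma$, or $\bot\in\Gamma$, or $\gamma$ is an equation and the test accepts $(\Eq(\Gamma),\gamma)$;
\item[(P2)] there is a rule instance with conclusion $\Gamma\Rightarrow\gamma$ such that, for each premise $\Gamma'\Rightarrow\gamma'$, either $\Gamma'=\Gamma$ and $\gamma'\in B$, or $\Gamma'\supsetneq\Gamma$ and $\mathsf{Prove}(\Gamma',B,\gamma')$ accepts.
\end{enumerate}
After a pass that adds nothing the procedure stops, and it accepts iff $\delta\in B$. By Fact \ref{subf} all calls stay within $\Sigma$. The antecedent grows with each nested call, so the procedure terminates.

\begin{lemma}\label{search}
If $\Gamma\Rightarrow\delta$ is provable in $\G_T$, then $\mathsf{Prove}(\Gamma,\emptyset,\delta)$ accepts. If it accepts, then $\Gamma\vdash_{\ISCI[T]}\delta$. The procedure can be run in space $O(m\log n)$ plus the space needed for one run of the test.
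\end{lemma}
\begin{proof}
For the first claim we show, by induction on the height of a proof, that $\mathsf{Prove}(\Gamma,A,\delta)$ accepts for every $A$. The final value of $B$ does not depend on $\delta$. Suppose $\delta$ is not in it, and consider the last pass. If $\Gamma\Rightarrow\delta$ is an axiom, then (P1) applies. Otherwise (P2) applies to the last rule of the proof, by the induction hypothesis. In both cases $\delta$ would be added, a contradiction.

For the second claim we show that if all members of $A$ are derivable from $\Gamma$, then so are all members of $B$. We use induction on $|\Sigma\setminus\Gamma|$ and, within a call, on the order of insertion. Case (P1) is clear. In case (P2) the current members of $B$ are derivable from $\Gamma$, and hence from $\Gamma'$. The induction hypotheses therefore give $\Gamma'\vdash_{\ISCI[T]}\gamma'$ for each premise, and the rules preserve derivability.

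As for space, represent each member of $\Sigma$ by a pointer to its first occurrence in the input. Formulas can be compared and decomposed in space $O(\log n)$. At any moment the sets belonging to the active calls form two chains,
\[
\Gamma_0\subsetneq\Gamma_1\subsetneq\dots\subsetneq\Gamma_k,\qquad B_0\subseteq B_1\subseteq\dots\subseteq B_k,\qquad k\leq m .
\]
The second chain arises because $B_{i+1}$ starts as $B_i$, and $B_i$ does not change until that call returns. We store a chain by recording, for each formula, the least index at which it is present, if any. When call $k$ returns, the entries equal to $k$ are erased. Both chains thus take $O(m\log n)$ bits. A rule instance with a given conclusion is determined by the name of the rule and the principal formula. So each active call needs only a constant number of further pointers and flags.
\end{proof}

\subsection{Countermodel}

We do not rely on the countermodel of \cite{TL}, because the valuation defined there need not determine a forcing relation. For $(p\equiv q)\supset r$, at a world containing $p\equiv q$ it makes $p\equiv p$ and $(p\equiv p)\equiv(q\equiv p)$ true but $q\equiv p$ false, contrary to $(\equiv_2)$. In our construction Lemma \ref{star} takes care of all equations outside $\Sigma$.

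For $\delta\in\Sigma$, call $X\subseteq\Sigma$ \textit{$\delta$-saturated} if it is maximal among the subsets of $\Sigma$ for which $X\Rightarrow\delta$ is unprovable in $\G_T$. If $\Gamma\subseteq\Sigma$ and $\Gamma\Rightarrow\delta$ is unprovable, then $\Gamma$ has a $\delta$-saturated extension. Suppose that the input sequent is unprovable. Let $W$ consist of the sets that are $\delta$-saturated for some $\delta\in\Sigma$. Then $W$ is nonempty.

Take $D=\Eq(\Sigma)$, with distinct variables $r_d\notin\Sigma$. Let $\Vdash_0$ be the ordinary intuitionistic forcing on $\langle W,\subseteq\rangle$ in which the variables forced by $X$ are those in $X$ and the $r_d$ with $d\in X$. For every formula $\phi$ define
\[
X\Vdash\phi\quad\text{iff}\quad X\Vdash_0\phi^* .
\]
Then $\langle W,\subseteq,\Vdash\rangle$ is a $T$-model. The first two conditions are inherited from $\Vdash_0$, and the third follows from Lemma \ref{star} for $L=\IPC$. Unfolding the translation, we obtain
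\begin{equation}\label{clause}
X\Vdash\psi\equiv\chi\quad\text{iff}\quad\Eq(X)\models_T\psi\equiv\chi\ \text{ and }\ X\Vdash\psi\leftrightarrow\chi .
\end{equation}

\begin{lemma}\label{truth}
For all $X\in W$ and $\phi\in\Sigma$:
\begin{enumerate}
\item[(a)] if $\phi\in X$, then $X\Vdash\phi$;
\item[(b)] if $X\Vdash\phi$, then $X\Rightarrow\phi$ is provable in $\G_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove both statements by induction on $\phi$. Let $X$ be $\delta$-saturated. A variable of $\Sigma$ is forced by $X$ iff it belongs to $X$, which settles this case. The constant $\bot$ is neither forced by $X$ nor a member of it.

Let $\phi=\psi\wedge\chi$. If $\phi\in X$, then by $L_\wedge$ the sequent $\psi,\chi,X\Rightarrow\delta$ is unprovable. By maximality $\psi,\chi\in X$, and (a) follows. Statement (b) follows by $R_\wedge$.

Let $\phi=\psi\vee\chi$. If $\phi\in X$, then one premise of $L_\vee$ is unprovable. So $\psi\in X$ or $\chi\in X$, and (a) follows. Statement (b) follows by $R^i_\vee$.

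Let $\phi=\psi\supset\chi$. For (a), suppose $\phi\in X\subseteq Y$, where $Y$ is $\delta'$-saturated and $Y\Vdash\psi$. By the induction hypothesis $Y\Rightarrow\psi$ is provable. In view of $L_\supset$, the sequent $\chi,Y\Rightarrow\delta'$ is then unprovable. Hence $\chi\in Y$, and so $Y\Vdash\chi$. For (b), suppose $X\Rightarrow\phi$ is unprovable. Then so is $\psi,X\Rightarrow\chi$, and $X\cup\{\psi\}$ has a $\chi$-saturated extension $Y$. By the induction hypothesis $Y\Vdash\psi$ and $Y\nVdash\chi$. Thus $X\nVdash\phi$.

Let $\phi=\psi\equiv\chi$. If $\phi\in X$, then $\Eq(X)\models_T\phi$. The argument for (a) in the preceding case, with $L^\rightarrow_\equiv$ and $L^\leftarrow_\equiv$ in place of $L_\supset$, shows that $X$ forces $\psi\supset\chi$ and $\chi\supset\psi$. That argument uses the induction hypothesis only for $\psi$ and $\chi$. So $X\Vdash\phi$ by (\ref{clause}). Finally, if $X\Vdash\phi$, then by (\ref{clause}) the sequent $X\Rightarrow\phi$ is an instance of $(Id)$.
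\end{proof}

\begin{theo}\label{complete}
Let $T$ be compatible with $\IPC$, and let $\Gamma\Rightarrow\gamma$ have $m$ subformulas. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma\Rightarrow\gamma$ is provable in $\G_T$;
\item[(ii)] $\Gamma\vdash_{\ISCI[T]}\gamma$;
\item[(iii)] $\Gamma\Rightarrow\gamma$ holds in every $T$-model;
\item[(iv)] $\Gamma\Rightarrow\gamma$ holds in every $T$-model with at most $2^m$ worlds.
\end{enumerate}
With any test for $\ISCI[T]$, the call $\mathsf{Prove}(\Gamma,\emptyset,\gamma)$ accepts exactly when these conditions hold.
\end{theo}
\begin{proof}
Fact \ref{sound} and soundness for $T$-models lead from (i) to (ii), (iii) and (iv). If (i) fails, take a $\gamma$-saturated $X\supseteq\Gamma$. By Lemma \ref{truth}, $X$ forces $\Gamma$ and does not force $\gamma$, so (iv) fails. The last claim now follows from Lemma \ref{search}.
\end{proof}

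We also obtain completeness of the calculus of \cite{TL}, with polynomially many formulas in place of the extended subformulas.

\begin{coro}\label{old}
Let $\phi$ be a formula in $\bot,\supset,\equiv$ that is true in all $\emptyset$-models, and let $\Sigma$ be the set of its $m$ subformulas. Put $D=\{\psi\equiv\chi:\psi,\chi\in\Sigma\}$ and
\[
\Sigma^+=\Sigma\cup D\cup\{\psi\supset\chi:\psi,\chi\in\Sigma\}\cup\{d\equiv e,\ d\supset e: d,e\in D\}.
\]
Then $\Rightarrow\phi$ has a proof in $\SC$ that uses only the $O(m^4)$ formulas of $\Sigma^+$.
\end{coro}
\begin{proof}
Take a proof of $\Rightarrow\phi$ in $\G_\emptyset$. We show by induction that for each of its sequents $\Gamma\Rightarrow\gamma$, and each $\Delta$ with $\Gamma\subseteq\Delta\subseteq\Sigma^+$, the sequent $\Delta\Rightarrow\gamma$ has a proof of the required kind. The first two axioms and the rules for $\supset$ are common to both calculi. The rules $L^\rightarrow_\equiv$ and $L^\leftarrow_\equiv$ are simulated by $L^2_\equiv$ and $L_\supset$.

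For $(Id)$, we enlarge $\Delta$ by applying rules upwards. Rule $L^1_\equiv$ adds the reflexive members of $D$, and $L^3_\equiv$ adds any member of $D$ demanded by local congruence. If $\Delta\cap D$ contains the three premises of an instance of (\ref{euclid}), then its conclusion is added by $L^3_\equiv$, then $L^2_\equiv$, and then $L_\supset$ with an axiom as the left premise. All these steps stay within $\Sigma^+$. When they yield no new member of $D$, the set $\Delta\cap D$ describes a local congruence on $\Sigma$ and includes $\Eq(\Gamma)$. By Fact \ref{local} it contains $\gamma$, so we have reached an axiom.
\end{proof}

As $\SC$ is sound for the models of \cite{TL}, and these include the restrictions of our models, the two notions of validity agree on formulas in $\bot,\supset,\equiv$.

\subsection{Complexity}

For the lower bound we show that variable-free equations can play the part of variables. Put $\tau_0=\top$ and $\tau_{i+1}=\bot\supset\tau_i$. For $i\geq1$ let $\rho_i$ be $\tau_i\supset\tau_i$, and let $d_i$ be $\rho_i\equiv\top$.

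\begin{lemma}\label{closed}
Let $L$ be an intermediate logic and $\phi(p_1,\dots,p_k)$ a pure formula. Then $\phi\in L$ iff $\vdash_{L[\emptyset]}\phi(d_1,\dots,d_k)$.
\end{lemma}
\begin{proof}
If $\phi\in L$, then its instance is an axiom. For the converse take $D=\{d_1,\dots,d_k\}$ and $r_{d_i}=p_i$. Given $E\subseteq D$, consider the equivalence relation on $\{\bot,\tau_0,\dots,\tau_k,\rho_1,\dots,\rho_k\}$ that merges $\top$ with all $\rho_i$ such that $d_i\in E$, and merges nothing else. The immediate subformulas of members of this set are among $\bot,\tau_0,\dots,\tau_k$, and no two of these are merged. So the relation is a local congruence. By Fact \ref{local}, $E\models_\emptyset d_i$ iff $d_i\in E$.

Thus $\langle d_i\rangle$ is equivalent to $p_i$ in $\IPC$. So is $d_i^*$, since $\rho_i\leftrightarrow\top\in\IPC$. Hence $\phi(d_1,\dots,d_k)^*$ is equivalent to $\phi$, and Lemma \ref{star} applies.
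\end{proof}

\begin{theo}\label{pspace}
For a sequent $\Gamma\Rightarrow\gamma$ of length $n$ with $m$ subformulas, whether $\Gamma\vdash_\ISCI\gamma$ can be decided in deterministic space $O(m\log n)$. A second algorithm decides it in time $2^m n^{O(1)}$. $\ISCI$ is PSPACE-complete, and so is the set of its variable-free theorems in $\bot,\supset,\equiv$.
\end{theo}
\begin{proof}
By Fact \ref{local}, we can decide $\Eq(\Gamma)\models_\emptyset e$ by keeping a class label for each member of $\Sigma$ and merging classes as long as a merge is required. This takes polynomial time and $O(m\log n)$ bits. The space bound follows from Lemma \ref{search} and Theorem \ref{complete}.

For the time bound, tabulate the set of provable succedents for each antecedent $\Gamma'\subseteq\Sigma$, in order of decreasing size of $\Gamma'$. Each entry is the least set closed under (P1) and (P2), with recursive calls replaced by look-ups, and it is computed in polynomial time (with random access to the table).

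By Statman's theorem, $\IPC$ and its implicational fragment are PSPACE-complete \cite{Statman}. Lemma \ref{closed} reduces that fragment in polynomial time to the variable-free theorems of $\ISCI$ in $\bot,\supset,\equiv$.
\end{proof}

The space bound matches Hudelmaier's $O(n\log n)$ bound for $\IPC$ itself \cite{Hud}.

\section{Decidability of the extensions}\label{extensions}

\subsection{Intermediate logics}

We return to an arbitrary $L[T]$. No calculus or Kripke semantics for $L$ is assumed. As in Ackermann's elimination of function symbols \cite{Ack}, we introduce new variables and state their dependencies as hypotheses.

Let $\Sigma$ be the set of subformulas of $\phi$. Let $D\supseteq\Eq(\Sigma)$ be a set of equations with sides in $\Sigma$, and choose distinct variables $r_d\notin\Sigma$. For $\psi\in\Sigma$, let $\psi^\circ$ result from $\psi$ by replacing each outermost occurrence of an equation $d$ by $r_d$. Call a set $K$ of formulas $r_E\supset r_e$, with $E\subseteq D$ and $e\in D$, \textit{adequate} if:
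\begin{enumerate}
\item[(K1)] $E\vdash_{L[T]}e$ whenever $r_E\supset r_e$ is in $K$;
\item[(K2)] $K\vdash_\IPC r_E\supset r_e$ whenever $E\subseteq D$, $e\in D$ and $E\models_T e$.
\end{enumerate}
Let $\eta$ be the conjunction of $K$ and of all formulas $r_{\psi\equiv\chi}\supset(\psi^\circ\leftrightarrow\chi^\circ)$ with $\psi\equiv\chi\in D$.

\begin{lemma}\label{reduction}
If $K$ is adequate, then $\vdash_{L[T]}\phi$ iff $\eta\supset\phi^\circ\in L$.
\end{lemma}
\begin{proof}
Substituting $d$ for each $r_d$ turns $\psi^\circ$ into $\psi$. By (K1) it turns $\eta$ into a theorem of $L[T]$. This proves the implication from right to left.

For the other direction, Lemma \ref{star} gives $\phi^*\in L$. So it suffices to show that $\eta\vdash_\IPC\psi^*\leftrightarrow\psi^\circ$ for all $\psi\in\Sigma$. We use induction on $\psi$, where only the case of an equation $e=(\chi\equiv\delta)$ needs an argument. By (K2), $\eta$ yields $\langle e\rangle\supset r_e$. The converse holds because $r_e$ is a disjunct of $\langle e\rangle$. By the induction hypothesis, $e^*$ is therefore equivalent under $\eta$ to $r_e\wedge(\chi^\circ\leftrightarrow\delta^\circ)$. Under $\eta$ this is equivalent to $r_e$, which is $e^\circ$.
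\end{proof}

\begin{theo}\label{transfer}
For every intermediate logic $L$, the following sets are equivalent under polynomial-time many-one reductions: $L$, the theorems of $L[\emptyset]$, and the variable-free theorems of $L[\emptyset]$.
\end{theo}
\begin{proof}
By Lemma \ref{closed} it remains to reduce $L[\emptyset]$ to $L$. Let $D$ consist of all equations between members of $\Sigma$. Let $K$ consist of the $O(|\Sigma|^3)$ implications that express reflexivity, symmetry, transitivity and the local congruence condition in terms of the variables $r_{\psi\equiv\chi}$. Condition (K1) follows from Fact \ref{alg}. For $E\subseteq D$, the pairs $(\psi,\chi)$ with $K,r_E\vdash_\IPC r_{\psi\equiv\chi}$ form a local congruence that relates the sides of each member of $E$. So (K2) follows from Fact \ref{local}. The formula $\eta\supset\phi^\circ$ is computable in polynomial time, and Lemma \ref{reduction} applies.
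\end{proof}

For $L=\CPC$ this recovers the known complexity of $\SCI$ \cite{GHZ}.

\subsection{Algebraic laws}

Let $C\subseteq\{\bot,\wedge,\vee,\supset\}$ be the set of connectives occurring in the sides of members of $T$. A \textit{$C$-equation} is one whose sides are built from variables by the connectives in $C$. Put $E^\leftrightarrow=\{\phi\leftrightarrow\psi:\phi\equiv\psi\in E\}$.

\begin{defi}[word problem]
$\WP(T)$ is the set of pairs $(E,e)$, consisting of $C$-equations, such that $E\models_T e$ or $E^\leftrightarrow$ is classically unsatisfiable.
\end{defi}

Any algebra of signature $C$ can be expanded arbitrarily to the other connectives. So, on $C$-equations, $\models_T$ is the uniform word problem of the variety defined by $T$. The set $\WP(T)$ differs from it only in disregarding unsatisfiable presentations. If $\bot\notin C$ there are none, since making all variables true satisfies $E^\leftrightarrow$.

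\begin{lemma}\label{wp}
For $C$-equations, $(E,e)\in\WP(T)$ iff $E\vdash_{L[T]}e$.
\end{lemma}
\begin{proof}
If $E\models_T e$, use Fact \ref{alg}. If $E^\leftrightarrow$ is unsatisfiable, then $E^\leftrightarrow\vdash_\IPC\bot$ by Glivenko's theorem, so $E\vdash_{L[T]}e$.

Now suppose that $E\not\models_T e$ and that a Boolean valuation satisfies $E^\leftrightarrow$. Take $D=E$ with new variables $r_d$, and make them all true. Then $d^*$ is true for each $d\in E$, while $\langle e\rangle$ is the empty disjunction. Hence $(\bigwedge E\supset e)^*$ is not in $\CPC$, and so it is not in $L$. By Lemma \ref{star}, $E\nvdash_{L[T]}e$.
\end{proof}

The connectives outside $C$, among them $\equiv$, behave in $\models_T$ as free function symbols. We handle them by purification and propagation of equations, in the manner of Nelson and Oppen \cite{NO79}.

\begin{lemma}\label{oracle}
There is a test for $L[T]$ that runs in polynomial time with oracle $\WP(T)$.
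\end{lemma}
\begin{proof}
On input $(E,\alpha\equiv\beta)$, let $\Theta$ be the set of subformulas of $\alpha$, $\beta$ and the sides of the members of $E$. Call $\psi\in\Theta$ \textit{alien} if it is not a variable and its main connective is outside $C$; here $\bot$ counts as a connective. Choose a new variable $x_\psi$ for each alien $\psi$. For $\psi\in\Theta$, let $\psi^\flat$ result from replacing the outermost alien subformulas by their variables.

The algorithm maintains a set $F$ of $C$-equations, initially $\{\psi^\flat\equiv\chi^\flat:\psi\equiv\chi\in E\}$. Write $\psi\approx\chi$ if $(F,\psi^\flat\equiv\chi^\flat)\in\WP(T)$ for the current $F$. As long as there are alien formulas $\psi=\psi_1\otimes\psi_2$ and $\chi=\chi_1\otimes\chi_2$ with $\psi_1\approx\chi_1$, $\psi_2\approx\chi_2$ and $(x_\psi\equiv x_\chi)\notin F$, add this equation to $F$. There are at most $|\Theta|^2$ additions. At the end, accept iff $\alpha\approx\beta$.

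Let $\sigma$ be the substitution $x_\psi\mapsto\psi$, so that $\sigma(\psi^\flat)=\psi$. Initially every member of $\sigma F$ is derivable from $E$ in $L[T]$. While this is so, $\psi\approx\chi$ implies $E\vdash_{L[T]}\psi\equiv\chi$, by Lemma \ref{wp} and substitution. By $(\equiv_4)$, each addition therefore preserves the property. Thus the algorithm accepts only if $E\vdash_{L[T]}\alpha\equiv\beta$.

Suppose it rejects. Then $F^\leftrightarrow$ is satisfiable for the final $F$, so $\psi\approx\chi$ means $F\models_T\psi^\flat\equiv\chi^\flat$. Form the quotient of the formula algebra by the congruence generated by $F$ and the instances of $T$. It satisfies the laws $T$. Alter its operations outside $C$ by setting
\[
[\psi_1^\flat]\otimes[\psi_2^\flat]=[x_{\psi_1\otimes\psi_2}]\qquad\text{for each alien }\psi_1\otimes\psi_2 ,
\]
and by interpreting $\bot$ as $[x_\bot]$ if $\bot$ is alien. This is unambiguous because no further addition to $F$ is possible. The laws $T$ still hold, since they involve only $C$. By induction, the homomorphism into the altered algebra given by $p\mapsto[p]$ sends each $\psi\in\Theta$ to $[\psi^\flat]$. Its kernel relates the sides of the members of $E$ and of the instances of $T$, but it does not relate $\alpha$ and $\beta$. Hence $E\not\models_T\alpha\equiv\beta$.
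\end{proof}

\begin{theo}\label{classification}
Let $L$ be an intermediate logic, and let $T$ be a set of equations with pure sides that is compatible with $L$.
\begin{enumerate}
\item $L[T]$ is Turing equivalent to the disjoint union of $L$ and $\WP(T)$. In particular, $L[T]$ is decidable iff both $L$ and $\WP(T)$ are.
\item Let $L=\IPC$. Both $\IPC$ and $\WP(T)$ reduce to $\ISCI[T]$ by polynomial-time many-one reductions, and $\ISCI[T]$ is decidable in polynomial space with queries of polynomial length to $\WP(T)$. In particular, $\ISCI[T]$ is PSPACE-complete iff $\WP(T)$ is in PSPACE.
\end{enumerate}
\end{theo}
\begin{proof}
Corollary \ref{conservative} reduces $L$ to $L[T]$. By Lemma \ref{wp}, the map $(E,e)\mapsto\bigwedge E\supset e$ reduces $\WP(T)$ to $L[T]$. Both reductions take polynomial time.

Conversely, given $\phi$ with set of subformulas $\Sigma$, take $D=\Eq(\Sigma)$. Let $K$ consist of all $r_E\supset r_e$ such that $E\subseteq D$, $e\in D$ and the test of Lemma \ref{oracle} accepts $(E,e)$. This set is adequate and computable from $\WP(T)$. By Lemma \ref{reduction}, one query to $L$ now decides $\phi$. This proves the first part.

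For the second part, run $\mathsf{Prove}$ with the same test, and apply Lemma \ref{search} and Theorem \ref{complete}. PSPACE-hardness is inherited from $\IPC$.
\end{proof}

Let $T_a$ consist of the law $((p\wedge q)\wedge r)\equiv(p\wedge(q\wedge r))$. Let $T_{ac}$ contain in addition $(p\wedge q)\equiv(q\wedge p)$, and let $T_h$ be an equational basis of Heyting algebras. All three are compatible with $\IPC$, and
\[
\ISCI\subseteq\ISCI[T_a]\subseteq\ISCI[T_{ac}]\subseteq\ISCI[T_h].
\]
The last logic is the intuitionistic counterpart of $\mathsf{WB}$.

\begin{coro}
$L[T_a]$ is undecidable for every intermediate logic $L$. The logic $\ISCI[T_{ac}]$ is EXPSPACE-complete, and $\ISCI[T_h]$ is PSPACE-complete.
\end{coro}
\begin{proof}
We apply Theorem \ref{classification}. $\WP(T_a)$ is the uniform word problem for semigroups, which is undecidable \cite{Post}. $\WP(T_{ac})$ is the uniform word problem for commutative semigroups, which is EXPSPACE-complete \cite{MM}. (Empty words can be removed from its instances by appending one new generator to both sides of every equation.) Finally, by algebraic completeness of $\IPC$ and Glivenko's theorem, $(E,\phi\equiv\psi)\in\WP(T_h)$ iff $E^\leftrightarrow\vdash_\IPC\phi\leftrightarrow\psi$. So $\WP(T_h)$ is in PSPACE.
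\end{proof}

\section{Final remarks}

Up to polynomial-time reductions, Suszko's identity adds nothing to the complexity of an intermediate logic. Algebraic laws for situations can add a great deal, and whether decidability survives is settled by their word problem. The logic $\ISCI[T_a]$ shows that countermodels with finitely many worlds are not enough for decidability: it has them by Theorem \ref{complete}, but each world still has to evaluate infinitely many equations.

Two questions remain open here. First, Corollary \ref{old} uses few formulas, but if $\phi$ has $c$ binary connectives, they may have up to $4c+3$. We have not determined whether the bound $c$ imposed in \cite{TL} suffices for $\SC$. Second, Theorem \ref{classification} does not cover laws in whose sides $\equiv$ itself occurs, such as those of Suszko's theories $\mathsf{WT}$ and $\mathsf{WH}$.

\end{document}
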